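\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,mathtools,amsthm}
\usepackage[margin=28mm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\supp}{\operatorname{supp}}

\title{Exact Recovery by Scale-Invariant Objectives under the
\texorpdfstring{$\ell_1$}{l1} Null-Space Property}
\author{Claude}
\date{Autonomous unpublished manuscript}

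\begin{document}
\maketitle

\begin{abstract}
The $\ell_1/\ell_2$ ratio can fail on matrices for which $\ell_1$
minimization recovers every $s$-sparse signal, and Liu and Lin showed
that the null-space coefficient it requires grows with $s$. It is
proved here that scale invariance is not the cause. The ratios
$\ell_p/\ell_q$ that achieve uniform global recovery under the
ordinary $\ell_1$ null-space property, in all dimensions and at all
sparsity orders, are characterized by one scalar inequality. In
particular, $\ell_p/\ell_1$ has this property if and only if
$p\le1/2$, and the $\ell_1/\ell_2$ ratio of $|x|^\gamma$ has it if and
only if $\gamma\le1/2$. For $1/2<p<1$, the optimal null-space
coefficient of $\ell_p/\ell_1$ is $1/(p^{-p}(1-p)^{p-1}-1)$.
A majorization argument gives a corresponding characterization of
rank-weighted objectives and shows that maximizing the Gini index
achieves uniform recovery whenever $\ell_1$ minimization does.
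Finally, the sharp bound on the restricted isometry constant
$\delta_{2s}$ for $\ell_{1/2}/\ell_1$ minimization is determined. It is
approximately $0.8576$, compared with $1/\sqrt2$ for $\ell_1$
minimization.
\end{abstract}

\section{Introduction}\label{Sec_intro}
A sparse signal can often be reconstructed from few linear measurements
by minimizing a measure of sparsity over all consistent vectors. The
standard choice is the $\ell_1$ norm \cite{FR}. The number of nonzero
entries does not change when a vector is rescaled, which has motivated
scale-invariant alternatives. Among them are the $\ell_1/\ell_2$ ratio
\cite{RWDL,XNTW,LL}, other norm ratios \cite{ZY,Zhou,YH}, entropy
functions \cite{HT}, and the Gini index \cite{HR,ZKV}. A basic
requirement on any such alternative is that it should provide uniform
recovery whenever the $\ell_1$ norm does.

For $A\in\R^{m\times n}$ and $b\ne0$, this paper studies the problem
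\begin{equation}\label{Eq_problem}
 \min_{x\in\R^n}\ F(x)\quad\text{subject to}\quad Ax=b,
\end{equation}
where $F(tx)=F(x)$ for all $t\ne0$. The main examples are
\[
 \Phi_{p,q}(x):=\frac{\norm x_p}{\norm x_q},\qquad 0<p<q\le\infty,
\]
and $\Phi:=\Phi_{1,2}$ denotes the $\ell_1/\ell_2$ ratio. Let
$\mathcal X_s(A)$ be the set of $s$-sparse vectors $x$ with $Ax\ne0$.
The objective $F$ provides \emph{uniform exact recovery} on
$\mathcal X_s(A)$ if each $x^*\in\mathcal X_s(A)$ is the unique global
minimizer of \eqref{Eq_problem} with $b=Ax^*$. The recovery conditions
of interest have the form
\begin{equation}\label{Eq_NSP}
 \norm{d_{T^c}}_1>c\norm{d_T}_1
 \qquad\text{for all }d\in\ker(A)\setminus\{0\}\text{ and all }|T|\le s.
\end{equation}
For $c=1$, this is the null-space property (NSP) of order $s$. It holds
if and only if $\ell_1$ minimization uniquely recovers every $s$-sparse
signal \cite{FR}.

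The NSP is known to suffice for many other penalties. Gribonval and
Nielsen~\cite{GN} prove this for a class of separable penalties that
includes $\ell_p^p$ with $0<p<1$. Tran and Webster~\cite{TW} use
majorization to treat symmetric penalties that are concave on the
nonnegative orthant, such as $\ell_1-\ell_2$ and sorted $\ell_1$. Both
arguments rely on the penalty being nondecreasing in the magnitude of
each entry. Ratio objectives lack this monotonicity, since enlarging a
dominant entry lowers their value. Tran and Webster single out
$\ell_1/\ell_2$ as a penalty outside their theory.

Recovery results for ratios have therefore used other hypotheses.
Xu et al.~\cite{XNTW} and Zhou and Yu~\cite{ZY} give conditions based
on norm ratios of null-space vectors. For $0<p\le1<q$, Yu and
Huang~\cite[Theorem 4.3]{YH} obtain uniform exact recovery when
$\Phi_{p,q}(d)>3^{1/p}s^{1/p-1/q}$ for every nonzero $d\in\ker(A)$.
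For $\ell_p/\ell_1$, Zhou~\cite{Zhou} gives a verifiable sufficient
condition and error bounds based on constrained minimal singular values
and the restricted isometry property (RIP). Hurley and
Rickard~\cite{HR} favor the Gini index on axiomatic grounds, and
Zonoobi et al.~\cite{ZKV} use it for reconstruction. It does not appear
to be known whether any of these objectives succeeds under the NSP
alone.

For $\ell_1/\ell_2$, Liu and Lin~\cite{LL} give a negative answer. They
prove that, for $s\ge2$, the optimal coefficient in \eqref{Eq_NSP} for
uniform \emph{local} recovery is $\max\{1,(\sqrt s-1)/2\}$
\cite[Theorem 4.2 and Proposition 4.7]{LL}. They also exhibit a matrix
with the NSP of order seven for which global recovery fails
\cite[Example 4.8]{LL}. This raises the question addressed here: is a
growing coefficient the price of scale invariance, or are there ratios
for which $c=1$ guarantees global recovery at every sparsity order?
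Such an objective will be said to \emph{inherit the NSP}.

The first main result answers this question for all norm ratios. A
coefficient independent of $s$ exists if and only if $q\le1$, and
$\Phi_{p,q}$ inherits the NSP if and only if, in addition,
\[
 \frac{(a+1)^q-a^q+1}{q}\le\frac{(a+1)^p-a^p+1}{p}
 \qquad\text{for all }a>0.
\]
For $q=1$, the condition is $p\le1/2$. Since
$\Phi_{1/2,1}(x)=\Phi(|x|^{1/2})^2$, taking square roots of the
magnitudes is enough to repair the $\ell_1/\ell_2$ model, and no larger
exponent does so. For the remaining ratios $\ell_p/\ell_1$, the optimal
coefficient is found in closed form.

The second main result is a criterion for Schur-concave objectives. It
characterizes the rank-weighted objectives that inherit the NSP, and
these include the Gini index. For sparse signals, every objective that
inherits the NSP also satisfies the standard noise bound of $\ell_1$
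minimization.

The third main result shows that the critical ratio $\ell_{1/2}/\ell_1$
has a strictly better RIP guarantee than $\ell_1$. Its sharp threshold
for $\delta_{2s}$ is approximately $0.8576$, whereas the sharp
threshold for $\ell_1$ minimization is $1/\sqrt2$ \cite{CZ,DG}.

Section~\ref{Sec_geometry} develops a descent-cone estimate and a
majorization inequality. Section~\ref{Sec_uniform} applies them to the
characterizations and the optimal coefficients. Section~\ref{Sec_RIP}
proves the sharp RIP bound.

\section{Null-Space Geometry of Scale-Invariant Objectives}
\label{Sec_geometry}
The magnitudes of the entries of $x$, in decreasing order and padded
with zeros, are written $|x|_{[1]}\ge|x|_{[2]}\ge\cdots$, and
$\Sigma_k(x):=\sum_{i\le k}|x|_{[i]}$. The relation $x\prec z$ means
that $\norm x_1=\norm z_1$ and $\Sigma_k(x)\le\Sigma_k(z)$ for every
$k$. The vector of $k$ ones is $\one_k$, and $|x|^\gamma$ is taken
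componentwise. An \emph{objective} is a scale-invariant real function
of nonzero vectors of any dimension that depends only on the multiset
of their nonzero magnitudes.

For $c\ge0$, let $\mathcal K_s(c)$ be the cone of vectors $d$ such that
$\norm{d_{T^c}}_1>c\norm{d_T}_1$ whenever $|T|\le s$. No vector in this
cone is $s$-sparse.

\begin{definition}\label{Def_admissible}
A coefficient $c\ge0$ is \emph{admissible} for an objective $F$ if, for
all $m$, $n$, $s$, and $A$, condition~\eqref{Eq_NSP} implies uniform
exact recovery by $F$ on $\mathcal X_s(A)$. The objective
\emph{inherits the NSP} if $c=1$ is admissible.
\end{definition}

\begin{lemma}\label{Lem_reduction}
A coefficient $c$ is admissible for $F$ if and only if
$F(x^*+d)>F(x^*)$ for all $s$ and $n$, all nonzero $s$-sparse
$x^*\in\R^n$, and all $d\in\mathcal K_s(c)$. No $c<1$ is admissible.
\end{lemma}
\begin{proof}
Under \eqref{Eq_NSP}, every feasible point other than $x^*$ equals
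$x^*+d$ with $d\in\mathcal K_s(c)$. This proves sufficiency. For
necessity, choose $A$ with $\ker(A)=\operatorname{span}\{d\}$. Then
\eqref{Eq_NSP} holds, and $Ax^*\ne0$ because $d$ is not $s$-sparse. If
$c<1$, take $s=1$, $x^*=(1,0)$, and $d=(-1,1)$.
\end{proof}

The next lemma expresses membership in $\mathcal K_s(c)$ by a separable
inequality. Comparing all entries with the $s$th largest one is the
device used in \cite{GN}. Put
\[
 g_c(t):=\min\{t,\,1+c-ct\},\qquad t\ge0.
\]

\begin{lemma}\label{Lem_threshold}
Let $d\in\mathcal K_s(c)$ be scaled so that $|d|_{[s]}=1$. For every
index set $S$ with $|S|\le s$,
\begin{equation}\label{Eq_threshold}
 \sum_{i\notin S}g_c(|d_i|)>c\sum_{i\in S}\max\{1,|d_i|\}.
\end{equation}
\end{lemma}
\begin{proof}
Let $T$ index $s$ entries of largest magnitude. Then
$g_c(|d_i|)=1+c-c|d_i|$ on $T$ and $g_c(|d_i|)=|d_i|$ on $T^c$. Hence
\[
 \sum_i g_c(|d_i|)=(1+c)s+\norm{d_{T^c}}_1-c\norm{d_T}_1>(1+c)|S|.
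\]
Now subtract the terms with $i\in S$ and use
$1+c-g_c(t)\ge c\max\{1,t\}$.
\end{proof}

\subsection{An Outer Estimate of the Global Descent Cone}
Fix $0<p<q\le1$, and define
\[
 \psi(t):=\frac{t^p}{p}-\frac{t^q}{q},\qquad
 \kappa:=\psi(1)=\frac1p-\frac1q,\qquad
 \omega(h):=\max\Bigl\{\kappa,\ \sup_{a\ge1}
 \bigl(\psi(a)-\psi(a+h)\bigr)\Bigr\}.
\]
The derivative $\psi'(t)=t^{q-1}(t^{p-q}-1)$ is nonnegative and
decreasing on $(0,1]$, and it lies in $[-1,0]$ on $[1,\infty)$. Thus
$\psi$ increases on $[0,1]$ and decreases on $[1,\infty)$, and
\begin{equation}\label{Eq_psi}
 \psi(t)\ge\kappa t\quad(0\le t\le1),\qquad
 \omega(h)\le\max\{\kappa,h\}\quad(h\ge0).
\end{equation}

The following estimate plays the role that \cite[Lemma 2.9]{LL} plays
for $\ell_1/\ell_2$. Both of its alternatives are invariant under
positive scaling of $d$.

\begin{lemma}\label{Lem_outer}
Let $0<p<q\le1$, $x^*\ne0$, and $S=\supp(x^*)$. If $x^*+d\ne0$ and
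$\Phi_{p,q}(x^*+d)\le\Phi_{p,q}(x^*)$, then at least one of the
following holds:
\begin{itemize}
\item[(a)] $\sum_{i\notin S}|d_i|^p\le\sum_{i\in S}|d_i|^p$.
\item[(b)] $\sum_{i\notin S}\psi(|d_i|/\lambda)
 \le\sum_{i\in S}\omega(|d_i|/\lambda)$ for every $\lambda>0$.
\end{itemize}
\end{lemma}
\begin{proof}
Set $y=x^*+d$ and $\theta=\norm y_p/\norm{x^*}_p$. If $\theta\le1$,
then (a) follows from $|y_i|^p\ge|x_i^*|^p-|d_i|^p$ on $S$.

Suppose that $\theta>1$. Dividing $x^*$ and $d$ by $\lambda$ changes
neither the hypothesis nor $\theta$, so it suffices to prove (b) for
$\lambda=1$. Since $\norm y_p=\norm{\theta x^*}_p$, the hypothesis
gives $\norm y_q\ge\norm{\theta x^*}_q$. Therefore
$\sum_i\psi(|y_i|)\le\sum_{i\in S}\psi(\theta|x_i^*|)$, that is,
\begin{equation}\label{Eq_outer}
 \sum_{i\notin S}\psi(|d_i|)
 \le\sum_{i\in S}\bigl(\psi(\theta|x_i^*|)-\psi(|y_i|)\bigr).
\end{equation}
Fix $i\in S$ and put $a=\max\{1,|x_i^*|\}$. The maximum of $\psi$ on
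$[|x_i^*|,\infty)$ is attained at $a$, so
$\psi(\theta|x_i^*|)\le\psi(a)\le\kappa$. The minimum of $\psi$ on
$[0,a+|d_i|]$ is attained at an endpoint, so
$\psi(|y_i|)\ge\min\{0,\psi(a+|d_i|)\}$. Thus the $i$th term on the
right of \eqref{Eq_outer} is at most $\omega(|d_i|)$.
\end{proof}

Together, the last two lemmas reduce admissibility to scalar
inequalities.

\begin{lemma}\label{Lem_certificate}
Let $0<p<q\le1$ and $c\ge1$. Suppose that there are $\lambda,\mu>0$
with
\begin{equation}\label{Eq_certificate}
 \psi(t/\lambda)\ge\mu g_c(t)\quad\text{and}\quad
 \omega(t/\lambda)\le\mu c\max\{1,t\}\qquad\text{for all }t\ge0.
\end{equation}
Then $c$ is admissible for $\Phi_{p,q}$.
\end{lemma}
\begin{proof}
Let $x^*\ne0$ be $s$-sparse, and let
$d\in\mathcal K_s(c)\subseteq\mathcal K_s(1)$. After scaling both
vectors, $|d|_{[s]}=1$. Since $g_1(t)\le t^p\le\max\{1,t\}$,
inequality~\eqref{Eq_threshold} with coefficient one excludes
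alternative~(a) of Lemma~\ref{Lem_outer}. By \eqref{Eq_certificate},
inequality~\eqref{Eq_threshold} with coefficient $c$ excludes
alternative~(b). Hence $\Phi_{p,q}(x^*+d)>\Phi_{p,q}(x^*)$, and
Lemma~\ref{Lem_reduction} applies.
\end{proof}

\subsection{Majorization along Null-Space Directions}
The majorization argument of \cite{TW} may reverse the signs of entries
of $d$, because its penalties are monotone. A scale-invariant objective
requires control of the case in which $d$ enlarges a dominant entry.
The next lemma shows that, in the worst case, half of the excess
$\ell_1$ mass is added to the largest entry and the other half creates
new small entries.

\begin{lemma}\label{Lem_majorization}
Let $x^*$ have exactly $r$ nonzero entries, where $1\le r\le s$. Let
$d\in\mathcal K_s(1)$ satisfy $|d|_{[s]}=1$, and set $y=x^*+d$. Define
$u\in\R^r$ and $h\in\R$ by
\[
 u_i:=\max\{1,|x^*|_{[i]}\},\qquad
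 h:=\tfrac12\bigl(\norm y_1-\norm u_1\bigr).
\]
Then $u/\norm u_1\prec x^*/\norm{x^*}_1$ and $h>0$. Write $h=j+t$ with
an integer $j\ge0$ and $0<t\le1$, and put
\[
 z:=(u_1+h,\,u_2,\ldots,u_r,\,\one_j,\,t).
\]
Then $y\prec z$ and $\norm y_\infty<\norm z_\infty$.
\end{lemma}
\begin{proof}
After permuting coordinates and changing signs, assume that
$S=\supp(x^*)=\{1,\ldots,r\}$ and $x_1^*\ge\cdots\ge x_r^*>0$. The
quotient $u_i/x_i^*$ is nondecreasing in $i$, so
$u_ix_l^*\le u_lx_i^*$ for $i\le k<l\le r$. Summing over these $i$ and
$l$ gives $\Sigma_k(u)\norm{x^*}_1\le\Sigma_k(x^*)\norm u_1$, which is
the first assertion.

The entries of $y$ satisfy
\[
\begin{array}{lll}
 |y_i|\ge g_1(|d_i|),& -|y_i|\ge g_1(|d_i|)-2&(i\notin S),\\[1mm]
 |y_i|\ge u_i-\max\{1,|d_i|\},\quad&
 -|y_i|\ge-u_i-\max\{1,|d_i|\}\quad&(i\in S).
\end{array}
\]
The lower left bound is trivial if $u_i=1$ and follows from the
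triangle inequality otherwise. For an index set $J$, add the bounds in
the right column for $i\in J$ and those in the left column for
$i\notin J$. By \eqref{Eq_threshold},
\[
 \norm y_1-2\norm{y_J}_1
 >\norm u_1-2\sum_{i\in J\cap S}u_i-2|J\setminus S|.
\]
Equivalently,
\begin{equation}\label{Eq_partial}
 \norm{y_J}_1<h+\sum_{i\in J\cap S}u_i+|J\setminus S|.
\end{equation}
The choice $J=\emptyset$ gives $h>0$. If $1\le|J|\le k\le r+j$, the
right side of \eqref{Eq_partial} is at most $\Sigma_k(z)$, because
every $u_i$ is at least one. Hence $\Sigma_k(y)<\Sigma_k(z)$ for
$1\le k\le r+j$. For larger $k$,
$\Sigma_k(z)=\norm u_1+2h=\norm y_1\ge\Sigma_k(y)$.
\end{proof}

\section{Uniform Exact Recovery under the Null-Space Property}
\label{Sec_uniform}
Lemma~\ref{Lem_certificate} yields the results for norm ratios, and
Lemma~\ref{Lem_majorization} yields those for Schur-concave objectives.
The converse statements use explicit pairs $(x^*,d)$ in
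Lemma~\ref{Lem_reduction}.

\subsection{Norm Ratios}
The exponent in the denominator decides whether a coefficient
independent of $s$ exists.

\begin{proposition}\label{Prop_finite}
Let $0<p<q\le\infty$. If $q>1$, no coefficient is admissible for
$\Phi_{p,q}$. If $q\le1$, then $c=\max\{1,pq/(q-p)\}$ is admissible.
\end{proposition}
\begin{proof}
Let $q>1$ and $c\ge0$. Choose an integer $M>1+2c$, and set
$d=(s,\one_{Ms})$. Its $s$ largest entries sum to $2s-1$ and the others
sum to $(M-1)s+1$, so $d\in\mathcal K_s(c)$. Since
$1-p/q>\max\{0,1-p\}$, for large $s$,
\[
 \Phi_{p,q}(d)^p\le\frac{\norm d_p^p}{\norm d_\infty^p}
 =1+Ms^{1-p}<s^{1-p/q}=\Phi_{p,q}(\one_s)^p.
\]
By continuity, $x^*=\varepsilon(\one_s,0)$ satisfies
$\Phi_{p,q}(x^*+d)<\Phi_{p,q}(x^*)$ for small $\varepsilon>0$.

If $q\le1$, the stated coefficient satisfies $c\ge1$ and $c\kappa\ge1$.
For $t\ge1$, $\psi(t)\ge\kappa-(t-1)\ge\kappa g_c(t)$. Together with
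\eqref{Eq_psi}, this gives \eqref{Eq_certificate} with $\lambda=1$ and
$\mu=\kappa$.
\end{proof}

For $a,r>0$, define
\[
 \chi_a(r):=\frac{(a+1)^r-a^r+1}{r}=\frac1r+\int_a^{a+1}t^{r-1}\,dt.
\]

\begin{theorem}\label{Th_ratio}
Let $0<p<q\le\infty$. The ratio $\Phi_{p,q}$ inherits the NSP if and
only if $q\le1$ and
\begin{equation}\label{Eq_criterion}
 \chi_a(q)\le\chi_a(p)\qquad\text{for every }a>0.
\end{equation}
\end{theorem}
\begin{proof}
\emph{Necessity.} Proposition~\ref{Prop_finite} shows that $q\le1$ is
necessary. Suppose that $\chi_a(q)>\chi_a(p)$ for some $a>0$. In
$\R^{2s+1}$, set
\[
 x^*=(a,\one_{s-1},0_{s+1}),\qquad
 d_\varepsilon=(1,-\one_{s-1},\one_s,\varepsilon).
\]
For $r\in\{p,q\}$, one has $\norm{x^*}_r^r=s-1+a^r$ and
$\norm{x^*+d_0}_r^r=\norm{x^*}_r^r+r\chi_a(r)$. Hence, as $s\to\infty$,
\[
 \log\frac{\Phi_{p,q}(x^*+d_0)}{\Phi_{p,q}(x^*)}
 =\frac{\chi_a(p)-\chi_a(q)}{s}+O(s^{-2}).
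\]
Fix $s$ for which this is negative. By continuity,
$\Phi_{p,q}(x^*+d_\varepsilon)<\Phi_{p,q}(x^*)$ for some
$0<\varepsilon\le1$. Since $d_\varepsilon\in\mathcal K_s(1)$, the
coefficient one is not admissible.

\emph{Sufficiency.} Put $f(t)=-\psi'(t)=t^{q-1}-t^{p-1}$, which is
nonnegative for $t\ge1$. Condition~\eqref{Eq_criterion} states that
$\int_a^{a+1}f\le\kappa$ for every $a>0$. The first step is to show
that
\begin{equation}\label{Eq_window}
 \psi(a)-\psi(a+h)=\int_a^{a+h}f(t)\,dt\le\kappa\max\{1,h\}
 \qquad(a\ge1,\ h\ge0).
\end{equation}
For $h\le1$, this follows from $f\ge0$. Let $h>1$. The derivative
$f'(t)=t^{p-2}\bigl((1-p)-(1-q)t^{q-p}\bigr)$ has at most one zero,
where it changes from positive to negative. The superlevel sets of $f$
in $[a,a+h]$ are therefore intervals, and one of them has length one.
The average of $f$ over that interval is at most $\kappa$ and is at
least its average over $[a,a+h]$. This proves \eqref{Eq_window}, and
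hence $\omega(t)\le\kappa\max\{1,t\}$.

It remains to check that $\psi(t)\ge\kappa g_1(t)$. For $t\le1$, this
is contained in \eqref{Eq_psi}. For $t\ge2$, it is \eqref{Eq_window}
with $a=1$ and $h=t-1$. For $1\le t\le2$, it follows by integrating the
bound
\[
 f(t)=\int_p^q t^{r-1}\log t\,dr\le(q-p)\log2\le\frac{q-p}{pq}=\kappa.
\]
Lemma~\ref{Lem_certificate} now applies with $c=\lambda=1$ and
$\mu=\kappa$.
\end{proof}

\begin{corollary}\label{Cor_ratio}
The following statements hold:
\begin{itemize}
\item[(i)] For $0<p<1$, the ratio $\Phi_{p,1}$ inherits the NSP if and
only if $p\le1/2$.
\item[(ii)] If $\Phi_{p,q}$ inherits the NSP, then so does
$\Phi_{p',q'}$ whenever $0<p'<q'$, $p'\le p$, and $q'\le q$.
\item[(iii)] Every $\Phi_{p,q}$ with $0<p<q\le3/4$ inherits the NSP.
\item[(iv)] For $\gamma>0$, the objective $x\mapsto\Phi(|x|^\gamma)$
inherits the NSP if and only if $\gamma\le1/2$.
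\end{itemize}
\end{corollary}
\begin{proof}
Statement (i) follows from $\chi_a(1)=2$ and $\inf_a\chi_a(p)=1/p$. The
function $\chi_a$ is convex, so the slope of a chord is nondecreasing
in each endpoint. This gives (ii). For $0<r\le3/4$, the inequality
$t^{r-1}\log t\le1/(e(1-r))$ gives $\chi_a'(r)\le4/e-16/9<0$, proving
(iii). Finally, $\Phi(|x|^\gamma)=\Phi_{\gamma,2\gamma}(x)^\gamma$. If
$\gamma\le1/2$, apply (i) and (ii). Otherwise $q=2\gamma>1$.
\end{proof}

\begin{remark}
For $p<1$, \emph{local} recovery under the NSP is much easier, because
$t^p$ has infinite slope at zero; compare \cite[Theorem 3.2]{YH}. The
threshold $1/2$ is a global phenomenon. The NSP allows one unit of mass
to be added to a large entry for each new unit entry that is created.
The numerator of $\Phi_{p,1}$ essentially registers only the new entry,
with weight $1/p$, while the denominator registers both units.
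\end{remark}

Beyond this threshold, the optimal coefficient is still explicit.

\begin{theorem}\label{Th_coefficient}
For $1/2<p<1$, the smallest admissible coefficient for $\Phi_{p,1}$ is
\[
 c(p)=\frac1{K_p-1},\qquad\text{where }K_p:=p^{-p}(1-p)^{p-1}.
\]
\end{theorem}
\begin{proof}
Since $\log K_p$ is the binary entropy of $p$, one has $1<K_p<2$ and
$c(p)>1$. Set $\lambda=p/(1-p)=1/\kappa>1$. Direct calculation gives
\[
 K_p=\frac{\lambda^{1-p}}{p}=\frac{1+\lambda}{\lambda^p}.
\]
With $c=c(p)$, it follows that
\[
 c\lambda\,\psi(t/\lambda)=c(K_pt^p-t)=(1+c)t^p-ct\ge g_c(t).
\]
The last inequality uses $t^p\ge t$ for $t\le1$ and $t^p\ge1$ for
$t\ge1$. By \eqref{Eq_psi},
$\lambda\,\omega(t/\lambda)\le\max\{1,t\}$. Thus \eqref{Eq_certificate}
holds with $\mu=1/(c\lambda)$, and $c(p)$ is admissible.

Now let $0\le c<c(p)$, and choose $\varepsilon>0$ such that
$c<1/(K_p-1+\varepsilon\lambda^{-p})$. For large $s$, define
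\[
 N=\lfloor\lambda^ps\rfloor,\quad
 H=(\lambda-\lambda^p+\varepsilon)s,\quad
 x^*=(\one_s,0_{N+1}),\quad d=(-\one_s,H,\one_N).
\]
If $T$ indexes $s$ entries of $d$ of largest magnitude, then, as
$s\to\infty$,
\[
 \frac{\norm{d_{T^c}}_1}{\norm{d_T}_1}=\frac{N+1}{H+s-1}
 \longrightarrow\frac1{K_p-1+\varepsilon\lambda^{-p}}>c.
\]
Hence $d\in\mathcal K_s(c)$ for large $s$. However, $H^p/s\to0$, so
\[
 \frac{\Phi_{p,1}(x^*+d)}{\Phi_{p,1}(x^*)}
 =\frac{\bigl((N+H^p)/s\bigr)^{1/p}}{(N+H)/s}
 \longrightarrow\frac{\lambda}{\lambda+\varepsilon}<1.
\]
By Lemma~\ref{Lem_reduction}, $c$ is not admissible.
\end{proof}

The coefficient $c(p)$ tends to one as $p\downarrow1/2$ and to infinity
as $p\uparrow1$. The next example shows that the NSP is far from
necessary for these ratios.

\begin{example}\label{Ex_gap}
Fix $s\ge1$ and $0<p<1$, and let $A=[N^{-1}\one_N\ \ {-I_N}]$. Its null
space is spanned by $d=(1,N^{-1}\one_N)$, so the NSP fails already at
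order one. For $|S|\le s$,
\[
 \sum_{i\notin S}|d_i|^p\ge(N-s)N^{-p},\qquad
 \norm d_1=2,\qquad\norm d_\infty=1.
\]
Take $q=\lambda=1$ in Lemma~\ref{Lem_outer}. As $N\to\infty$, the left
sides of both alternatives tend to infinity, while the right sides are
at most $s\max\{1,\kappa\}$. Thus, for large $N$, $\Phi_{p,1}$ provides
uniform exact recovery on $\mathcal X_s(A)$.
\end{example}

\subsection{Schur-Concave Objectives and the Gini Index}
Two conditions on an objective $F$ will be used:
\begin{itemize}
\item[(S)] $F(y)\ge F(z)$ whenever $y\prec z$, and the inequality is
strict if also $\norm y_\infty<\norm z_\infty$.
\item[(P)] $F(u_1+t,u_2,\ldots,u_k,t)\ge F(u_1,\ldots,u_k)$ whenever
$k\ge1$ and $u_1\ge\cdots\ge u_k\ge t>0$.
\end{itemize}
Condition (S) holds for every strictly Schur-concave objective. It is a
form of the Robin Hood axiom of \cite{HR}. Condition (P) says that
creating a new smallest entry outweighs adding the same amount to the
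largest entry.

\begin{theorem}\label{Th_Schur}
Every objective satisfying {\rm(S)} and {\rm(P)} inherits the NSP.
Conversely, if an objective is continuous in each dimension and
inherits the NSP, then {\rm(P)} holds whenever $u_1=\cdots=u_k$.
\end{theorem}
\begin{proof}
Let $x^*\ne0$ be $s$-sparse and $d\in\mathcal K_s(1)$. Scale both
vectors so that $|d|_{[s]}=1$, and use the notation of
Lemma~\ref{Lem_majorization}. The vector $z$ is obtained from $u$ by
applying the operation in (P) $j$ times with increment one and then
once with increment $t$. Therefore
\[
 F(x^*+d)>F(z)\ge F(u)\ge F(x^*),
\]
where the outer inequalities follow from (S) and scale invariance.

For the converse, let $0<t\le1$ and $0<\varepsilon\le1$, and set
\[
 x^*=(\one_k,0_{k+2}),\qquad d=(-\one_k,1+t,\one_{k-1},t,\varepsilon).
\]
Then $\Sigma_k(d)=k+t$ and $\norm d_1=2(k+t)+\varepsilon$, so
$d\in\mathcal K_k(1)$. Lemma~\ref{Lem_reduction} gives
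$F(1+t,\one_{k-1},t,\varepsilon)>F(\one_k)$. Let
$\varepsilon\downarrow0$.
\end{proof}

For a nondecreasing sequence $w=(w_i)_{i\ge1}$, define the
rank-weighted objective
\[
 G_w(x):=\frac{\sum_iw_i|x|_{[i]}}{\norm x_1}.
\]
With $w_i=i$, the Gini index of $x\in\R^n$ in \cite{HR} equals
$1+1/n-2G_w(x)/n$.

\begin{corollary}\label{Cor_Gini}
The objective $G_w$ inherits the NSP if and only if $w_2>w_1$ and
\begin{equation}\label{Eq_weights}
 \frac{w_1+w_{k+1}}2\ge\frac1k\sum_{i=1}^kw_i
 \qquad\text{for every }k\ge1.
\end{equation}
For $w_i=i^\beta$ with $\beta>0$, this holds if and only if
$\beta\ge1$. In particular, under the NSP of order $s$, every nonzero
$s$-sparse signal uniquely maximizes the Gini index on its feasible
set.
\end{corollary}
\begin{proof}
Summation by parts gives
\[
 G_w(x)=w_1+\sum_{k\ge1}(w_{k+1}-w_k)
 \left(1-\frac{\Sigma_k(x)}{\norm x_1}\right).
\]
Thus $G_w$ satisfies (S) if $w_2>w_1$. The same formula shows that
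$G_w(u)\le G_w(\one_k)=k^{-1}\sum_{i\le k}w_i$ for $u\in\R^k$. For $u$
and $t$ as in (P),
\[
 G_w(u_1+t,u_2,\ldots,u_k,t)
 =\frac{\norm u_1G_w(u)+t(w_1+w_{k+1})}{\norm u_1+2t}.
\]
Hence \eqref{Eq_weights} implies (P), and (P) for $u=\one_k$ implies
\eqref{Eq_weights}. Theorem~\ref{Th_Schur} gives sufficiency and the
necessity of \eqref{Eq_weights}. If $w_2=w_1$, then $x^*=(1,0,0)$ and
$d=(-1,1,1)\in\mathcal K_1(1)$ satisfy $G_w(x^*+d)=G_w(x^*)$, so
$w_2>w_1$ is also necessary.

For $\beta\ge1$, convexity gives
$k^{-1}\sum_{i\le k}i^\beta\le(1+k^\beta)/2$, and \eqref{Eq_weights}
follows. For $\beta<1$, the ratio of the left side of
\eqref{Eq_weights} to its right side tends to $(1+\beta)/2<1$.
\end{proof}

\subsection{Noisy Measurements}
Inheritance of the NSP is a statement about descent directions, so it
also controls measurement errors.

\begin{corollary}\label{Cor_noise}
Let $F$ inherit the NSP. Suppose that, for some $0\le\rho<1$ and $L>0$,
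\[
 \norm{d_T}_1\le\rho\norm{d_{T^c}}_1+L\norm{Ad}_2
 \qquad\text{for all }d\in\R^n\text{ and }|T|\le s.
\]
Let $x^*\ne0$ be $s$-sparse with $\norm{Ax^*-b}_2\le\varepsilon$. Then
every $x\ne0$ with $\norm{Ax-b}_2\le\varepsilon$ and $F(x)\le F(x^*)$
satisfies
\[
 \norm{x-x^*}_1\le\frac{4L\varepsilon}{1-\rho}.
\]
\end{corollary}
\begin{proof}
By Lemma~\ref{Lem_reduction}, $d=x-x^*$ does not belong to
$\mathcal K_s(1)$. Thus $\norm{d_{T^c}}_1\le\norm{d_T}_1$ for some
$|T|\le s$. It follows that $(1-\rho)\norm{d_T}_1\le2L\varepsilon$ and
$\norm d_1\le2\norm{d_T}_1$.
\end{proof}

This is the bound of \cite[Theorem 4.19]{FR} for $\ell_1$ minimization
applied to an $s$-sparse signal, with the same constant.

\section{A Sharp Restricted Isometry Bound}\label{Sec_RIP}
Let $2s\le n$. The constant $\delta_{2s}$ is the smallest $\delta\ge0$
such that
$(1-\delta)\norm z_2^2\le\norm{Az}_2^2\le(1+\delta)\norm z_2^2$ for all
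$2s$-sparse $z$. Cai and Zhang~\cite{CZ} prove that
$\delta_{2s}<1/\sqrt2$ implies the NSP of order $s$. This bound
therefore suffices for every objective that inherits the NSP. For
$\Phi_{1/2,1}$, Lemma~\ref{Lem_outer} gives more. Let
$\eta\in(0.69,0.7)$ be the positive root of $\eta^4+4\eta=3$, and set
\[
 \delta_*:=\frac{2\eta}{3-2\eta}\approx0.8576.
\]

The following lemma uses the convex decomposition into sparse vectors
developed in \cite{CZ} and, for $\ell_p$ minimization, by Zhang and
Li~\cite{ZL}. A proof is included because the weights $\pi_i$ must be
left free.

\begin{lemma}\label{Lem_RIP}
Suppose that $\delta_{2s}<\delta_*$. Let $d\in\ker(A)\setminus\{0\}$,
$|T|=s$, and $I=\supp(d)\setminus T$. If $\pi_i\in(0,1]$ for $i\in I$
and $\sum_{i\in I}\pi_i\le s$, then
\[
 \sum_{i\in I}\frac{d_i^2}{\pi_i}
 >\frac{\eta^2}3\norm{d_T}_2^2+\frac2{3\eta}\norm{d_{T^c}}_2^2.
\]
\end{lemma}
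\begin{proof}
The polytope $\{\pi\in[0,1]^I:\sum_i\pi_i\le s\}$ has integral
vertices. Hence there is a random set $J\subseteq I$ with $|J|\le s$
that contains each $i\in I$ with probability $\pi_i$. Put
$v_i=d_i/\pi_i$ on $J$ and $v_i=0$ elsewhere. Regard $d_T$ and
$d_{T^c}$ as vectors in $\R^n$, and write
\[
 \delta=\delta_{2s},\qquad U=\norm{d_T}_2^2,\qquad
 V=\norm{d_{T^c}}_2^2,\qquad
 Q=\E\norm v_2^2=\sum_{i\in I}\frac{d_i^2}{\pi_i}.
\]
Then $\E v=d_{T^c}$. For an independent copy $v'$, the vector $v-v'$ is
$2s$-sparse, so
\[
 B:=\E\norm{A(v-d_{T^c})}_2^2=\tfrac12\E\norm{A(v-v')}_2^2
 \le(1+\delta)(Q-V).
\]
Since $Ad_{T^c}=-Ad_T$, all real $\alpha$ and $\beta$ satisfy
\[
 \E\norm{A(\alpha d_T+\beta v)}_2^2
 =(\alpha-\beta)^2\norm{Ad_T}_2^2+\beta^2B.
\]
Set $k=1-4\eta/3=\eta^4/3$. The pairs $(\alpha,\beta)=(1/\eta,1)$ and
$(k/\eta,-1/3)$ have the same difference $\alpha-\beta$. Applying the
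RIP to the corresponding $2s$-sparse vectors gives
\[
\begin{aligned}
 (1-\delta)\Bigl(\frac U{\eta^2}+Q\Bigr)
 &\le\E\norm{A\Bigl(\frac{d_T}{\eta}+v\Bigr)}_2^2
 =\E\norm{A\Bigl(\frac{kd_T}{\eta}-\frac v3\Bigr)}_2^2+\frac89B\\
 &\le(1+\delta)\Bigl(\frac{k^2U}{\eta^2}+Q-\frac89V\Bigr).
\end{aligned}
\]
Now $(1-\delta)/(1+\delta)>(1-\delta_*)/(1+\delta_*)=k$ and
$U/\eta^2+Q>0$. Therefore
$(1-k)Q>k(1-k)U/\eta^2+8V/9$. Division by $1-k=4\eta/3$ completes the
proof.
\end{proof}

\begin{theorem}\label{Th_RIP}
If $\delta_{2s}<\delta_*$, then $\ell_{1/2}/\ell_1$ minimization
provides uniform exact recovery on $\mathcal X_s(A)$.
\end{theorem}
\begin{proof}
Suppose that $\Phi_{1/2,1}(x^*+d)\le\Phi_{1/2,1}(x^*)$ for some
$x^*\in\mathcal X_s(A)$ and some nonzero $d\in\ker(A)$. Put
$S=\supp(x^*)$ and $t_i=|d_i|$, and let $T$ index $s$ largest values
$t_i$. Scale $x^*$ and $d$ so that $\norm{d_T}_2^2=s$. Then
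$\tau:=\min_{i\in T}t_i\le1$, and $t_i\le\tau$ on $T^c$. With
$\pi(t):=\min\{\sqrt t,\,0.92\}$, the main step is to prove that
\begin{equation}\label{Eq_budget}
 \sum_{i\notin T}\pi(t_i)\le s.
\end{equation}

If alternative (a) of Lemma~\ref{Lem_outer} holds, it also holds with
$S$ replaced by $T$. The power mean inequality then gives
$\sum_{i\notin T}\sqrt{t_i}\le\sum_{i\in T}\sqrt{t_i}\le s$, which
implies \eqref{Eq_budget}.

Suppose that (b) holds. Here $\psi(t)=2\sqrt t-t$ and $\kappa=1$, so
\eqref{Eq_psi} gives
\[
 \sum_{i\notin S}\bigl(2\sqrt{\lambda t_i}-t_i\bigr)
 \le\sum_{i\in S}\max\{\lambda,t_i\}\qquad(\lambda>0).
\]
The function $t\mapsto2\sqrt{\lambda t}-t+\max\{\lambda,t\}$ is
nonnegative and nondecreasing, so $S$ may again be replaced by $T$.
Choose $\lambda=1+\tau^2/4$. On $T$,
$\max\{\lambda,t_i\}\le1+t_i^2/4$, so the right side is at most $5s/4$.
On $T^c$, $4\lambda\ge4+t_i^2$. Consequently,
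\[
 \sum_{i\notin T}\pi_0(t_i)\le s,\qquad\text{where }
 \pi_0(t):=\frac45\sqrt t\,\bigl(\sqrt{4+t^2}-\sqrt t\bigr).
\]
It suffices to check that $\pi_0\ge\pi$ on $[0,1]$. The function
$\sqrt{4+t^2}-\sqrt t$ decreases on this interval, since its derivative
is at most $1/\sqrt5-1/2$. At $t=0.92^2$, its value exceeds
$2.17-0.92=5/4$. Hence $\pi_0(t)\ge\sqrt t$ for $t\le0.92^2$. Moreover,
$\pi_0$ increases on $[0,1]$, because $(4+3t^2)^2\ge4(4t+t^3)$ there.
Hence $\pi_0(t)\ge0.92$ for $0.92^2\le t\le1$. This proves
\eqref{Eq_budget}.

Next, every $0<t\le1$ satisfies
\begin{equation}\label{Eq_pointwise}
 \frac{t^2}{\pi(t)}\le\frac{\eta^2}3\pi(t)+\frac2{3\eta}t^2.
\end{equation}
If $\pi(t)=\sqrt t$, this is the weighted arithmetic--geometric mean
inequality for $\eta^2\sqrt t$ and $t^2/\eta$. If $\pi(t)=0.92$, it
follows from $t\le1$ and $0.69<\eta<0.7$, which give
\[
 \frac1{0.92}-\frac2{3\eta}<0.135<0.146<\frac{0.92\,\eta^2}3.
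\]
Set $\pi_i=\pi(t_i)$ for $i\in\supp(d)\setminus T$. Summing
\eqref{Eq_pointwise} and using \eqref{Eq_budget} with
$s=\norm{d_T}_2^2$ contradicts Lemma~\ref{Lem_RIP}.
\end{proof}

The bound $\delta_*$ cannot be increased when $s$ and $n$ may vary. The
matrices below are those of Davies and Gribonval~\cite{DG}. One large
entry is added to the signal to neutralize the denominator.

\begin{proposition}\label{Prop_sharp}
For every $\delta>\delta_*$, there exist $s$, $n$, a matrix
$A\in\R^{(n-1)\times n}$ with $\delta_{2s}<\delta$, and a signal
$x^*\in\mathcal X_s(A)$ that is not a global minimizer of
$\Phi_{1/2,1}$ on its feasible set.
\end{proposition}
\begin{proof}
Let $r=s-1$ be large, and put $N=\lceil r/\eta\rceil-1$, so that
$N\eta<r$. In dimension $n=1+r+N$, set
\[
 x^*=(M,\one_r,0_N),\qquad d=(0,-\one_r,\eta^2\one_N).
\]
As $M\to\infty$ with $s$ fixed,
\[
 \Phi_{1/2,1}(x^*)=1+\frac{2r}{\sqrt M}+O(M^{-1}),\qquad
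 \Phi_{1/2,1}(x^*+d)=1+\frac{2N\eta}{\sqrt M}+O(M^{-1}).
\]
Thus $\Phi_{1/2,1}(x^*+d)<\Phi_{1/2,1}(x^*)$ for large $M$.

Let $\beta=\max_{|T|\le2s}\norm{d_T}_2^2/\norm d_2^2$, and choose
$A\in\R^{(n-1)\times n}$ with
\[
 A^\top A=\frac2{2-\beta}\Bigl(I-\frac{dd^\top}{\norm d_2^2}\Bigr).
\]
Then $\ker(A)=\operatorname{span}\{d\}$ and $Ax^*\ne0$. For every
$2s$-sparse unit vector $z$, the value $\norm{Az}_2^2$ lies between
$2(1-\beta)/(2-\beta)$ and $2/(2-\beta)$. Hence
$\delta_{2s}\le\beta/(2-\beta)$. As $s\to\infty$, the identity
$\eta^4=3-4\eta$ gives
\[
 \beta\longrightarrow\frac{1+\eta^4}{1+\eta^3}=\frac{4\eta}3,\qquad
 \frac{\beta}{2-\beta}\longrightarrow\delta_*.
\]
Choose $s$ so large that $\beta/(2-\beta)<\delta$, and then choose $M$.
\end{proof}

\begin{remark}
The number $\delta_*$ is also the sharp threshold for $\ell_{1/2}$
minimization \cite{DG,ZL}, so division by the $\ell_1$ norm leaves this
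threshold unchanged. The sufficiency part of that result corresponds to
alternative (a) in the proof of Theorem~\ref{Th_RIP}. The new part is
alternative (b), in which a competing vector has a larger
$\ell_{1/2}$ quasi-norm than the signal but no larger ratio.
\end{remark}

\section*{Conclusions}
The growth of the null-space coefficient found by Liu and Lin for
$\ell_1/\ell_2$ comes from the exponent in the denominator and not from
scale invariance. A coefficient independent of the sparsity order
exists exactly when that exponent is at most one, and a scalar
inequality identifies the ratios for which the ordinary NSP suffices.
The ratio $\ell_{1/2}/\ell_1$ and the Gini index lie on the boundaries
of their respective families. Both provide uniform recovery whenever
$\ell_1$ minimization does, and the former has a strictly larger sharp
RIP threshold.

These results concern global minimizers and exactly sparse signals.
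They do not provide an efficient algorithm for the nonconvex problems.
Error bounds for compressible signals, the optimal coefficients of the
ratios with $q<1$ that violate \eqref{Eq_criterion}, and the sharp RIP
threshold of the Gini index are not determined here.

\begin{thebibliography}{99}
\bibitem{CZ} T.~T. Cai and A. Zhang, Sparse representation of a
polytope and recovery of sparse signals and low-rank matrices,
\emph{IEEE Trans. Inform. Theory} 60 (2014), 122--132.

\bibitem{DG} M.~E. Davies and R. Gribonval, Restricted isometry
constants where $\ell^p$ sparse recovery can fail for $0<p\le1$,
\emph{IEEE Trans. Inform. Theory} 55 (2009), 2203--2214.

\bibitem{FR} S. Foucart and H. Rauhut, \emph{A Mathematical
Introduction to Compressive Sensing}, Birkh\"auser, 2013.

\bibitem{GN} R. Gribonval and M. Nielsen, Highly sparse representations
from dictionaries are unique and independent of the sparseness measure,
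\emph{Appl. Comput. Harmon. Anal.} 22 (2007), 335--355.

\bibitem{HT} S. Huang and T.~D. Tran, Sparse signal recovery via
generalized entropy functions minimization, \emph{IEEE Trans. Signal
Process.} 67 (2019), 1322--1337.

\bibitem{HR} N. Hurley and S. Rickard, Comparing measures of sparsity,
\emph{IEEE Trans. Inform. Theory} 55 (2009), 4723--4741.

\bibitem{LL} Y. Liu and R. Lin, A variational geometric approach to
exact recovery by $\ell_1/\ell_2$ minimization, arXiv preprint, October
2026.

\bibitem{RWDL} Y. Rahimi, C. Wang, H. Dong, and Y. Lou, A
scale-invariant approach for sparse signal recovery, \emph{SIAM J. Sci.
Comput.} 41 (2019), A3649--A3672.

\bibitem{TW} H. Tran and C. Webster, A class of null space conditions
for sparse recovery via nonconvex, non-separable minimizations,
\emph{Results Appl. Math.} 3 (2019), 100011.

\bibitem{XNTW} Y. Xu, A. Narayan, H. Tran, and C.~G. Webster, Analysis
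of the ratio of $\ell_1$ and $\ell_2$ norms in compressed sensing,
\emph{Appl. Comput. Harmon. Anal.} 55 (2021), 486--511.

\bibitem{YH} L. Yu and N.-J. Huang, Sparse recovery via
$\ell_p^p/\ell_q^p$ ratio minimization: theory and algorithm,
arXiv:2605.25397, 2026.

\bibitem{ZL} R. Zhang and S. Li, Optimal RIP bounds for sparse signals
recovery via $\ell_p$ minimization, \emph{Appl. Comput. Harmon. Anal.}
47 (2019), 566--584.

\bibitem{Zhou} Z. Zhou, Recovery analysis for the $\ell_p/\ell_1$
minimization problem, \emph{J. Inverse Ill-Posed Probl.}, published
online 2024, doi:10.1515/jiip-2024-0044.

\bibitem{ZY} Z. Zhou and J. Yu, Minimization of the $q$-ratio sparsity
with $1<q\le\infty$ for signal recovery, \emph{Signal Process.} 189
(2021), 108250.

\bibitem{ZKV} D. Zonoobi, A.~A. Kassim, and Y.~V. Venkatesh, Gini index
as sparsity measure for signal reconstruction from compressive samples,
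\emph{IEEE J. Sel. Top. Signal Process.} 5 (2011), 927--932.
\end{thebibliography}
\end{document}
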